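# What Else Evades? A Classification of Pure Exploration Problems in Multi-pass Streaming Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify pure exploration problems in multi-armed bandits by the number of passes that a streaming algorithm needs in order to be nearly sample-optimal without knowing the gap $\Delta$. Under a mild Helly-type condition, for every problem defined by polynomial inequalities and every memory size, this number grows at one of exactly four rates as $\Delta\to0$:
$$\Theta(1),\qquad \Theta(\log^*(1/\Delta)),\qquad \Theta(\log\log(1/\Delta)),\qquad \Theta\Big(\frac{\log(1/\Delta)}{\log\log(1/\Delta)}\Big).$$
All four rates occur, and it is decidable which one applies. The last is the rate in the best-arm lower bound of Assadi and Wang [COLT'24]. The classification rests on one algorithm that works for an arbitrary problem and sample budget, and is pass-optimal on every instance up to factors that do not depend on the instance.

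## 1 Introduction

In a pure exploration problem, a learner samples $n$ arms with unknown means until it can answer a question about them. The best-known question asks for the best arm. Others ask for the top $k$ arms, a ranking, a shortest path, a maximin action, or the value of a function of the means. When all arms are always available, a general theory treats such questions together [CGL+17, DK19]. For a fixed problem the sample complexity is roughly $1/\Delta^2$, where the gap $\Delta$ is the accuracy at which the means determine an answer.

In the streaming model of Assadi and Wang [AW20], the arms arrive one at a time and only a few can be kept. If $\Delta$ is known, one pass suffices to find the best arm with optimal sample complexity [AW20]. If it is unknown, one pass fails [AW22], and $O(\log(1/\Delta))$ passes give near-optimal sample complexity [JHTX21]. Assadi and Wang [AW24] then proved that $\Omega(\log(1/\Delta)/\log\log(1/\Delta))$ passes are needed. For the best arm, therefore, one can hardly improve on doubling the accuracy in each pass.

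Doubling applies to every pure exploration problem, whereas the lower bound is tailored to one of them. This raises the following question.

> *Which pure exploration problems force a sample-efficient streaming algorithm to keep making passes, and how many passes do they force?*

We answer this question for all semialgebraic problems, that is, problems described by finitely many polynomial inequalities. We assume one mild condition (Section 2.1). It holds whenever there are finitely many answers, and whenever the task is to estimate a real number.

**Result 1** (Informal version of Theorem 2). *Fix a semialgebraic pure exploration problem and a memory size. The optimal worst-case expected number of passes, among algorithms that use $\Delta^{-2}\,\mathrm{polylog}(1/\Delta)$ samples in expectation, is*
$$\Theta(1),\quad \Theta(\log^*(1/\Delta)),\quad \Theta(\log\log(1/\Delta)),\quad\text{or}\quad \Theta\big(\log(1/\Delta)/\log\log(1/\Delta)\big).$$
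*An explicit and decidable criterion tells which.*

The same holds for every larger semialgebraic sample target, and under any semialgebraic promise on the means. The table gives examples. Here $m$ is the number of arms that are accessible at once, counting the arriving arm.

| Problem | $1$ | $\log^*$ | $\log\log$ | $\log/\log\log$ |
|---|---|---|---|---|
| List the arms with mean above $1/2$ | all $m$ | | | |
| Rank all arms | $m\ge2$ | | | $m=1$ |
| Find the first arm with mean above $1/2$ | $m=n$ | $m<n$ | | |
| Estimate $1/\sum_i(\mu_i-\frac12)$ within $\pm1$ | $m=n$ | | $m<n$ | |
| Find the top $k\le n/2$ arms | $m=n$ | $n-k<m<n$ | | $m\le n-k$ |

Result 1 is derived from a statement that needs no algebraic assumption.

**Result 2** (Informal version of Theorem 1). *Fix a problem and a sample budget $B(\mu)\ge4/\Delta(\mu)^2$. There is one algorithm with $O(B\log\log B)$ expected samples whose expected number of passes, on every instance, is at most a constant times that of any algorithm that respects $B$.*

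The constants in both results depend on $n$, and those in Result 1 also depend on the problem. Theorem 1 makes its dependence explicit. For instance, it shows that one stored arm suffices to rank all $n$ arms in $O(\log n)$ expected passes, however small $\Delta$ is. For the best arm, our method recovers the bound of [AW24] uniformly in $n$ (Section 7.3). As in [AW24], samples are charged in expectation, and statistics and computation are free. The $\log^*$ lower bound uses the first convention, and our algorithm uses the second.

### 1.1 Our Techniques

The proof in [AW24] constructs a hard distribution and follows the algorithm's posterior from pass to pass. We take over its driving idea: an algorithm cannot sample aggressively while an easier instance remains plausible. We express this idea as a single inequality.

Suppose that the algorithm has taken about $T$ samples of each arm of an instance $\mu$, and continues until time $U$ on a set $S$ of stored arms. On another instance $\nu$, it behaves in the same way with probability roughly $\exp(-T\|\nu-\mu\|^2-U\|\nu-\mu\|_S^2)$. This probability times $U$ must fit in the budget of $\nu$. If it does for all $\nu$, we say that $S$ *guards* the time window. We show that the number of guarded windows needed to reach time $\Delta^{-2}$ is both a lower and an upper bound on the number of passes.

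What remains is deterministic. In the simplest examples, a guarded window that starts at $T$ can last until $T\,\mathrm{polylog}\,T$, until $\mathrm{poly}(T)$, until $\exp(T)$, or until the end. These give the four rates. To exclude all other rates, we must handle instances that resemble different degenerate instances at different scales. A Newton polygon argument cuts time into boundedly many ranges, and on each of them progress follows a power law. A stratification of the degenerate instances then separates $\log^*$ from $O(1)$.

### 1.2 Related Work

Karpov and Wang [KW25] adapted the framework of [AW24] to instance-sensitive best-arm identification with a known gap. Multi-pass regret minimization is studied in [AKP22, HYZ25], and batched regret minimization with bounded bit memory in [HLZH26].

The closest work on general problems concerns batched algorithms. Building on [TZZ19], Tuynman and Degenne [TD25] give a general lower-bound method based on chains of instances, and a general algorithm with logarithmically many batches. Their bounds nearly match for top-$k$ and thresholding. They do not transfer to streams, because stored arms can be sampled adaptively; thresholding takes a single pass. Our theorems do cover batches, as the case $m=0$ (Remark 4.1). The $\log^*$ round bound of [AAAK17] is a function of $n$ for a known gap, and has a different cause from ours.

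Classifications of a similar kind are known for partial monitoring [BFP+14] and for universal learning [BHM+21]. Among our tools, change of measure is standard [MT04], and the random choice in our algorithm follows the marking algorithm for paging [FKL+91]. Lemma 5.2 is an elementary relative of the preparation theorems of real geometry [DS02].

## 2 Preliminaries

**Notation.** We write $\|x\|=\max_i|x_i|$ and $\|x\|_S=\max_{i\in S}|x_i|$. Distances use the norm $\|\cdot\|$, and the distance to the empty set is $1$. When $\mu$ and $\nu$ are clear, we put
$$D=\|\nu-\mu\|^2,\qquad D_S=\|\nu-\mu\|_S^2 .$$
An *$m$-set* is a set of $m$ arms, and $Q=\binom nm$. The *ratio* of an interval $[T,T']$ is $T'/T$. Facts about semialgebraic sets are collected in Appendix A.

### 2.1 Pure Exploration in the Multi-pass Streaming Model

An instance is a vector $\mu\in[\frac14,\frac34]^n$, and a pull of arm $i$ returns an independent $\mathrm{Bern}(\mu_i)$ sample. A *problem* consists of a nonempty set $\Theta$ of instances and a nonempty set of correct answers for each $\mu\in\Theta$. A subset of $\Theta$ is *compatible* if one answer is correct for all its members. The *gap* of $\mu$ is
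$$\Delta(\mu)=\sup\big\{r\in[0,1]:\ \{\nu\in\Theta:\|\nu-\mu\|\le r\}\text{ is compatible}\big\}.$$
For the best arm, this is half the difference between the two largest means. We assume that $\Delta>0$ on $\Theta$. The function $\Delta$ is $1$-Lipschitz, so
$$U\Delta(\nu)^2\le 2+2UD\qquad\text{whenever } 0\le U\le\Delta(\mu)^{-2}. \tag{1}$$

We also assume a finite *Helly number* $h\ge2$: every incompatible set has an incompatible subset of size at most $h$. If answers are unique, or if the task is to estimate a real number within a given tolerance, one can take $h=2$. If there are $a\ge2$ possible answers, one can take $h=a$.

We use the streaming model of [AW24]. In each pass the arms arrive in a fixed order. The algorithm stores at most $m-1$ arms, and may pull these and the arriving arm. We call $m\in[n]$ the *memory*. Statistics, random bits and computation are free.

Let $\tau$ be the number of pulls and $\mathsf P\ge1$ the number of passes begun. An algorithm is *$\delta$-correct* if it errs with probability at most $\delta$ on every $\mu\in\Theta$. Throughout, $0<\delta\le1/(4h)$. All results hold for every arrival order.

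### 2.2 Standard Lower Bound Tools

The next two lemmas hold without any memory restriction. They are proved in Appendix B. Let $I_s$ denote the $s$-th arm pulled.

**Lemma 2.1.** *Let $E$ be an event determined by the random bits and the first $t$ outcomes. If $\sum_{s\le\min(t,\tau)}(\mu_{I_s}-\nu_{I_s})^2\le x$ on $E$, then $\Pr_\nu(E)\ge\Pr_\mu(E)^2e^{-6x}$.*

**Lemma 2.2.** *If $\Delta(\mu)<1$, every $\delta$-correct algorithm has $\Pr_\mu\big(\tau>\Delta(\mu)^{-2}/(200h^2)\big)\ge\frac12$.*

## 3 Main Results

A *budget* is a function $B:\Theta\to\mathbb R$ with $B\ge4\Delta^{-2}$. A *window* of $\mu$ is a closed subinterval of $W(\mu)=[1,\Delta(\mu)^{-2}]$. A window of ratio at most $2$ is a *doubling*.

> **Guards.** An $m$-set $S$ *guards* the window $[T,T']$ of $\mu$ if
> $$U\exp(-TD-UD_S)\le B(\nu)\qquad\text{for all }\nu\in\Theta\text{ and }U\in[T,T']. \tag{2}$$
> A window is *guarded* if some $m$-set guards it. Let $R_B(\mu)$ be the least number of guarded windows that cover $W(\mu)$.

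**Observation 3.1.** *Doublings and subwindows of guarded windows are guarded. The largest number of unguarded windows with disjoint interiors lies between $\lfloor R_B(\mu)/2\rfloor$ and $R_B(\mu)-1$.*

*Proof.* The claim about subwindows is immediate. For $U\le2T$, (1) gives $U\Delta(\nu)^2\le2+4TD\le4e^{TD}$, so doublings are guarded. A minimum cover can therefore be taken to be a finite subdivision of $W(\mu)$. Every unguarded window has a subdivision point in its interior, and the union of two neighboring parts is unguarded. ∎

**Theorem 1.** *Fix a problem, a memory $m$ and a budget $B$.*

*(i) Every $\delta$-correct algorithm with $\mathbb E_\nu[\tau]\le B(\nu)$ for all $\nu\in\Theta$ satisfies, for every $\mu\in\Theta$,*
$$\mathbb E_\mu[\mathsf P]\ \ge\ \frac{R_{100Q^2B}(\mu)-19-4\log_2h}{8n}.$$

*(ii) There is a $\delta$-correct algorithm that satisfies, for every $\mu\in\Theta$,*
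$$\mathbb E_\mu[\mathsf P]\le1+2(1+\ln Q)(R_B(\mu)+1),\qquad \mathbb E_\mu[\tau]=O\Big(nB(\mu)\ln\frac{n\ln B(\mu)}{\delta}\Big),$$
*with an absolute implied constant.*

Applying (ii) to the budget $100Q^2B$ gives Result 2.

We turn to the classification. A problem is *semialgebraic* if its answers are points of a Euclidean space and the set of pairs (instance, correct answer) is semialgebraic. Then $\Delta$ is semialgebraic. A *target* is a semialgebraic function $b\ge\Delta^{-2}$ on $\Theta$; the main case is $b=\Delta^{-2}$. For $c\ge4$ put
$$B_c=c\,b\ln^c(eb).$$
An algorithm is *efficient* if it is $\delta$-correct and, for some $c$, has $\mathbb E_\mu[\tau]\le B_c(\mu)$ for all $\mu$. Its *pass function* is $X\mapsto\sup\{\mathbb E_\mu[\mathsf P]:b(\mu)\le X\}$. The *pass complexity* is $\Theta(\psi(X))$ if this function is $O(\psi(X))$ for some efficient algorithm and $\Omega(\psi(X))$ for all of them.

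Two obstructions determine the pass complexity.

**Slow exponents.** Let $K\ge4$ and $T\in W(\mu)$. An instance $\nu\in\Theta$ is a *$(T,K,S)$-decoy* for $\mu$ if
$$TD\le1\qquad\text{and}\qquad K\,b(\nu)D_S\le1 .$$
In words, $T$ samples of every arm do not tell $\nu$ from $\mu$, and neither do $Kb(\nu)$ samples of the arms in $S$. The *reach* is
$$f_K(\mu,T)=\max_{|S|=m}\ \inf\{b(\nu):\nu\text{ is a }(T,K,S)\text{-decoy for }\mu\}.$$
Let $\lambda>0$ be rational. A *$(\lambda,K,\Lambda,M)$-stretch* of $\mu$ is a window of ratio $M$ on which
$$f_K(\mu,T)\le\Lambda\rho\,(T/\rho)^\lambda .$$
Here $\rho$ is the left endpoint of the window if $\lambda\ge1$, and the right endpoint if $\lambda<1$. The exponent $\lambda$ is *slow* if for every $K\ge4$ there is $\Lambda\ge1$ such that, for every $M\ge1$, some instance has a $(\lambda,K,\Lambda,M)$-stretch.

**Blind ties.** Extend $\Delta$ continuously to the closure $\bar\Theta$. A *tie* is a point of $Z=\{z\in\bar\Theta:\Delta(z)=0\}$. A tie $z$ is *blind* if $\inf_{\nu\in\Theta}b(\nu)\|\nu-z\|_S^2=0$ for every $m$-set $S$.

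**Theorem 2.** *For every semialgebraic problem, target and memory, the pass complexity is*

1. *$\Theta(\log X/\log\log X)$ if $1$ is slow;*
2. *$\Theta(\log\log X)$ if $1$ is not slow but some other exponent is;*
3. *$\Theta(\log^*X)$ if no exponent is slow and some tie is blind;*
4. *$\Theta(1)$ otherwise.*

*If the problem and the target are given by formulas with rational coefficients, it is decidable which case holds.*

The criterion is much simpler for linear inequalities. A problem is *polyhedral* if it has finitely many answers, and the set on which each answer is correct is a Boolean combination of linear inequalities. A set $S$ *pins* a tie $z$ if every point of $\bar\Theta$ that agrees with $z$ on $S$ is a tie. It pins $z$ *locally* if this holds within some neighborhood of $z$.

**Corollary 3.2.** *For a polyhedral problem with target $\Delta^{-2}$, the pass complexity is*

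- *$\Theta(1)$ if every tie is pinned by some $m$-set;*
- *$\Theta(\log X/\log\log X)$ if some tie is not locally pinned by any $m$-set;*
- *$\Theta(\log^*X)$ otherwise.*

Section 4 proves Theorem 1, and Sections 5 and 6 prove Theorem 2. Section 7 proves the corollary and verifies the table.

## 4 The Instance-wise Bounds: Proof of Theorem 1

### 4.1 The Lower Bound

In this subsection, guards refer to the budget $100Q^2B$. Let $[T,T']$ be an unguarded window with $T'\le\Delta(\mu)^{-2}/(200h^2)$. For an $m$-set $S$, let $E_S$ be the event that $\tau>T'/6$ and all pulls numbered in $(T/6,T'/6]$ are in $S$.

Choose $\nu$ and $U$ that violate (2) for $S$, and define $E\supseteq E_S$ in the same way with $U$ in place of $T'$. Lemma 2.1 applies to $E$ with $t=\lfloor U/6\rfloor$ and $x=(TD+UD_S)/6$. Hence
$$B(\nu)\ \ge\ \frac U6\Pr_\nu(E)\ \ge\ \frac U6\Pr_\mu(E_S)^2e^{-TD-UD_S}\ \ge\ \frac{100Q^2}{6}B(\nu)\Pr_\mu(E_S)^2 .$$
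So $\Pr_\mu(E_S)<1/(4Q)$. By Lemma 2.2 and a union bound, with probability at least $1/4$ the pulls numbered in $(T/6,T'/6]$ involve more than $m$ arms. In that case an arm arrives between two of these pulls.

Put $R=R_{100Q^2B}(\mu)$. Observation 3.1 gives at least $(R-1)/2$ unguarded windows with disjoint interiors. Each has ratio above $2$, so at most $9+2\log_2h$ of them end after $\Delta(\mu)^{-2}/(200h^2)$. Each remaining window contributes at least $1/4$ to the expected number of arrivals. A pass has $n$ arrivals, and (i) follows. ∎

### 4.2 The Algorithm

For each *stage* $k\ge0$, reserve for every arm a block of $\lceil8\cdot2^k\ell_k\rceil$ fresh pulls, where $\ell_k=\ln(4n(k+1)^2/\delta)$. Let $\hat\mu^k$ be the vector of block averages. We think of all outcomes as a table drawn in advance, of which the algorithm reads a part. The algorithm uses two tests.

- The *stopping test* succeeds at stage $k$ if $\{\nu\in\Theta:2^k\|\nu-\hat\mu^k\|^2\le\frac14\}$ is compatible.
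- An $m$-set $S$ *passes the $(j,k)$-test* if, for all $\nu\in\Theta$,
$$2^k\exp\big(-1-2\cdot2^j\|\nu-\hat\mu^j\|^2-2\cdot2^k\|\nu-\hat\mu^k\|_S^2\big)\le B(\nu).$$

> **Algorithm.** Start with $j=k=0$ and repeat the following steps.
>
> 1. **Sweep.** In one pass, read all unread blocks of stages at most $k$. If the stopping test succeeds at $k$, output a common answer.
> 2. Call an $m$-set *alive* if it passes the $(j,l)$-test for all $j<l\le k$. If no set is alive, put $j\leftarrow k$, which makes all sets alive.
> 3. **Watch.** Pick an alive set $S$ uniformly at random. In one more pass, store its first $m-1$ arms and pause at its last arm. Increase $k$ by one and read the stage-$k$ blocks of $S$. Keep doing so until $S$ fails the $(j,k)$-test.

Fix the true instance $\mu$. Let $\xi_k=2^k\|\hat\mu^k-\mu\|^2$ and $\xi=\sup_k\xi_k$. For $y\ge\frac14$, Hoeffding's inequality gives
$$\sum_k\Pr(\xi_k>y)\le\sum_k2ne^{-16\ell_ky}\le\sum_k\frac{\delta e^{-12y}}{2(k+1)^2}\le\delta e^{-12y}. \tag{3}$$

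**Correctness.** If $\xi\le\frac14$, then $\mu$ belongs to the set in every stopping test. By (3), the error probability is at most $\delta$.

**Samples.** The algorithm moves beyond stage $k$ in only two situations.

- Some set has passed a $(j,k)$-test. Taking $\nu=\mu$ gives $2^k\le e^{1+4\xi}B(\mu)$.
- The stopping test has failed at $k$. Its set lies within distance $(\frac12+\sqrt{\xi_k})2^{-k/2}$ of $\mu$, so
$$2^k\le(\tfrac12+\sqrt{\xi_k})^2\,\Delta(\mu)^{-2}. \tag{4}$$

The last stage $k^*$ therefore satisfies $2^{k^*}\le2e^{1+4\xi}B(\mu)$. It follows that
$$\tau=O(n2^{k^*}\ell_{k^*})=O\Big((1+\xi)e^{4\xi}\,nB(\mu)\ln\frac{n\ln B(\mu)}\delta\Big).$$
By (3), $\mathbb E[(1+\xi)e^{4\xi}]=O(1)$.

**Passes.** A *phase* is a maximal period in which $j$ is constant. Let $d_j(S)$ be the first $l>j$ at which $S$ fails the $(j,l)$-test. The successive values of $j$ are $j_0=0$ and $j_{p+1}=\max_Sd_{j_p}(S)$. They depend only on the table.

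Given the table, each watch picks a uniformly random set among those that outlive the previous choice of the phase. The expected number of watches in a phase is therefore at most $1+\frac12+\dots+\frac1Q\le1+\ln Q$. Phase $p$ has a watch only if the stopping test fails at $j_p$. It remains to count such phases.

Call a stage $k$ *bad* if $\xi_k>\frac14$, and call phase $p$ *clean* if no stage in $[j_p,j_{p+1}]$ is bad. A bad stage affects at most two phases. By (3), the expected number of phases that are not clean is at most $2\delta\le1$.

Consider a clean phase whose stopping test fails at $j=j_p$. By (4), $2^j\le\Delta(\mu)^{-2}$. So for all but one of these phases, $[2^j,2^{j_{p+1}}]$ is a window. For $j<l\le j_{p+1}$ and every $\nu$, the inequality $2(x-y)^2\ge x^2-2y^2$ gives
$$2\cdot2^j\|\nu-\hat\mu^j\|^2+2\cdot2^l\|\nu-\hat\mu^l\|_S^2\ \ge\ 2^jD+2^lD_S-1 .$$
A set that guarded the window would thus pass every test up to stage $j_{p+1}$, contrary to the definition of $j_{p+1}$. So the window is unguarded.

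By Observation 3.1, there are at most $R_B(\mu)$ such clean phases. Each watch accounts for two passes, and (ii) follows. ∎

**Remark 4.1** (Batches). Theorems 1 and 2 also hold for batched algorithms, with $m=0$, $Q=1$ and $\|\cdot\|_\emptyset=0$. In the algorithm, each sweep is one batch and a watch reads nothing. In the lower bound, let $E$ be the event that pull number $\lfloor T'/6\rfloor+1$ belongs to a batch chosen after at most $T/6$ outcomes. Lemma 2.1 with $t=\lfloor T/6\rfloor$ gives $\Pr_\mu(E)<1/4$. So each unguarded window contributes at least $1/4$ to the expected number of batches, and the factor $n$ in (i) disappears.

## 5 Auxiliary Lemmas for the Reach

From now on the problem is semialgebraic, and guards refer to $B_c$. The instance $\mu$ is its own decoy, and by (1) every $(T,K,S)$-decoy has $b(\nu)\ge T/4$. Hence
$$T/4\le f_K(\mu,T)\le b(\mu).$$
The reach is nondecreasing in both $T$ and $K$. Our first lemma relates it to guards.

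**Lemma 5.1.** *Let $[T,T']$ be a window of $\mu$, and let $K\ge4$.*

*(a) If $K\ge8c\ln^c(eb(\mu))$ and $T'\ge2Kf_K(\mu,T)$, the window is unguarded.*

*(b) If $c\ge K$ and some $T_0\in[1,T]$ satisfies $T'\le f_K(\mu,T_0)$ and $T'/T\le e^{T/(2T_0)}$, the window is guarded.*

*(c) If $c\ge24$ and $T'\le T\ln(eT)$, the window is guarded.*

*Proof.* (a) Given $S$, choose a $(T,K,S)$-decoy with $b(\nu)\le\min\{2f_K(\mu,T),b(\mu)\}$. Then $U=Kb(\nu)$ lies in $[T,T']$. The left side of (2) is at least $Kb(\nu)e^{-2}>B_c(\nu)$.

(b) Let $S$ attain the maximum in $f_K(\mu,T_0)$, and fix $\nu$ and $U\in[T,T']$. One of three cases holds.

- If $\nu$ is a $(T_0,K,S)$-decoy, then $U\le b(\nu)$.
- If $Kb(\nu)D_S>1$, then $Ue^{-UD_S}\le1/D_S\le Kb(\nu)$.
- If $T_0D>1$, put $y=TD>T/T_0$. By (1), $U\Delta(\nu)^2\le2+2ye^{y/2}\le4e^y$, so $Ue^{-y}\le4b(\nu)$.

In each case (2) holds.

(c) Put $y=TD$. By (1), $U\Delta(\nu)^2e^{-y}\le2\ln(eT)(1+y)e^{-y}\le2\ln(eT)$. If $b(\nu)\ge\sqrt T/4$, this gives $Ue^{-y}\le8b(\nu)\ln(eb(\nu))$. Otherwise $\Delta(\nu)>2T^{-1/4}$, while $\Delta(\mu)\le T^{-1/4}$. Then $y\ge\sqrt T$, and $Ue^{-y}\le T^2e^{-\sqrt T}\le24$. ∎

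The second lemma says that the reach is a piecewise power law, uniformly over all instances.

**Lemma 5.2.** *There are an integer $N$ and a finite set $\mathcal E\subset\mathbb Q$ with the following property. For all $K\ge4$ and $\mu\in\Theta$, the interval $W(\mu)$ is covered by at most $N$ windows, each of which is a doubling or is monomial. Here a window is* monomial *if for some $\beta>0$ and $\lambda\in\mathcal E$,*
$$\beta T^\lambda\le f_K(\mu,T)\le N\beta T^\lambda\qquad\text{throughout the window.}$$

*Proof.* By Fact A.1, the relation $y=f_K(\mu,T)$ is determined by the signs of finitely many polynomials in $(\mu,K,T,y)$. Fix $\mu$ and $K$. Let $p(T,y)=\sum a_{ij}T^iy^j$ be the product of those polynomials that do not vanish identically in $(T,y)$. At a point where $p\ne0$, all signs are locally constant. A graph has empty interior, so $p$ vanishes on the graph.

The degree of $p$ and its number $J$ of terms are bounded independently of $\mu$ and $K$. At each point of the graph the terms sum to zero, so two of them satisfy
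$$1\le\frac{|a_{ij}|T^iy^j}{|a_{i'j'}|T^{i'}y^{j'}}\le J .$$
If $j=j'$, this confines $T$ to an interval of ratio at most $J$, which we cover by doublings. If $j\ne j'$, it gives $\beta T^\lambda\le y\le J\beta T^\lambda$, where $\lambda=(i'-i)/(j-j')$ and $\beta$ does not depend on $T$.

By Fact A.2(a), the values of $T$ served by a given pair of terms form boundedly many intervals. Each is covered by a closed subinterval and two doublings. ∎

## 6 The Classification: Proof of Theorem 2

**Additional notation.** Put $R_c(X)=\sup\{R_{B_c}(\mu):b(\mu)\le X\}$. Implied constants may depend on the problem, the target, $m$ and $c$.

On a monomial window, define the *gain* $g(T)=\beta T^{\lambda-1}$. It satisfies $1/(4N)\le g\le b(\mu)$. Let $g_{\min}$ be its minimum on the window.

Suppose that $\lambda>0$ is not slow. A stretch can be shortened while keeping $\rho$. So there is a $K$ such that, for each $\Lambda$, the ratios $M$ of all $(\lambda,K,\Lambda,M)$-stretches are bounded. By Fact A.3(a), $M\le(2\Lambda)^A$ for a constant $A$. This remains true when $K$ increases.

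A monomial window with exponent $\lambda$ is a stretch with $\Lambda=4Ng_{\min}$, because $g$ is smallest at $\rho$. We can therefore fix one $K$ and one $A$ for all the upper bounds below, such that
$$\text{a monomial window with a positive exponent that is not slow has ratio at most }(8Ng_{\min})^A. \tag{5}$$

**The strategy of the proof.** By Theorem 1, it suffices to bound $R_c(X)$ from above for some $c$, and from below for every $c$. The upper bounds use $c=\max\{K,24\}$. We first treat slow exponents, and then the case in which there are none.

### 6.1 The Slow Case

**Lemma 6.1.** *Let $\lambda$ be slow, and let $c\ge4$. Then $R_c(X)=\Omega(\log\log X)$. If $\lambda=1$, then $R_c(X)=\Omega(\log X/\log\log X)$.*

*Proof.* In this proof $K$ varies. By Fact A.3(a), there is an integer $a$ such that $\Lambda=K^a$ works in the definition of slowness for all large $K$. The function
$$w(K,M)=\inf\{b(\mu):\mu\text{ has a }(\lambda,K,K^a,M)\text{-stretch}\}$$
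is finite and semialgebraic. By Fact A.3(b), there is $a'$ such that $w(K,M)<M^{a'}$ whenever $K\ge a'$ and $M\ge K^{a'}$.

For large $X$, take $K=8c\ln^c(eX)$ and $M=X^{1/a'}$. We obtain a stretch of an instance with $b(\mu)\le X$. In the coordinate $u=\ln(T/\rho)$, the stretch is $[0,\ln M]$ if $\lambda\ge1$, and $[-\ln M,0]$ if $\lambda<1$.

Put $\sigma=\ln(2K^{a+1})=O(\log\log X)$. Let $u_0$ be the left endpoint, and let $u_{i+1}=\lambda u_i+\sigma$. This sequence increases within the stretch. By Lemma 5.1(a), each interval $[u_i,u_{i+1}]$ inside the stretch is an unguarded window. We count these intervals.

- If $\lambda=1$, then $u_i=i\sigma$, so there are $\lfloor\ln M/\sigma\rfloor$ of them.
- If $\lambda>1$, then $u_i\le\sigma\lambda^i/(\lambda-1)$, so there are $\Omega(\log(\ln M/\sigma))$.
- If $\lambda<1$, then $u_i\le-\lambda^i\ln M+\sigma/(1-\lambda)$, so again there are $\Omega(\log(\ln M/\sigma))$.

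Observation 3.1 finishes the proof. ∎

**Lemma 6.2.** *We always have $R_c(X)=O(\log X/\log\log X)$. If $1$ is not slow, then $R_c(X)=O(\log\log X)$.*

*Proof.* Let $b(\mu)\le X$ with $X$ large, so that $W(\mu)\subseteq[1,X]$. For the first claim, use doublings up to $e^{\sqrt{\ln X}}$. After that, Lemma 5.1(c) provides guarded windows of ratio $\sqrt{\ln X}$.

For the second claim, it suffices to cover one monomial window $[\alpha,\alpha']$ with exponent $\lambda$. Put $x=2\ln X$ and $a=\max\{1,|\lambda|\}$.

The part of the window with $T\le x\alpha$ has ratio at most $x$. The part with $g(T)\le x^{2a}$ has ratio $x^{O(1)}$. For $\lambda\ne1$ this follows from $g\ge1/(4N)$, and for $\lambda=1$ it follows from (5). So $O(\log x)$ doublings cover these two parts.

On the remaining interval,
$$f_K(\mu,T/x)\ge Tg(T)x^{-\lambda}\ge T\sqrt{g(T)} .$$
Every window has ratio at most $X=e^{x/2}$. So Lemma 5.1(b) with $T_0=T/x$ lets us step from $T$ to $T\sqrt{g(T)}$, or to the end of the interval.

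If $\lambda=1$, then $O(1)$ steps suffice by (5). If $\lambda\ne1$, each step multiplies $\ln g$ by $(\lambda+1)/2\ne1$. On this interval $\ln g\in[1,\ln X]$, so we leave it after $O(\log\log X)$ steps. ∎

### 6.2 The Fast Case

A *hop* is a window $[T,T']$ with $T'\le\max\{2T,f_K(\mu,T)\}$. Subwindows of hops are hops. The problem has *few hops* if, for some $K$, every $W(\mu)$ is covered by $O(1)$ hops. Under this hypothesis we use that value of $K$.

**Lemma 6.3.** *If no positive exponent in $\mathcal E$ is slow, the problem has few hops.*

*Proof.* Consider a monomial window $[\alpha,\alpha']$. If $\lambda>0$, its subwindows of ratio at most $\max\{2,g_{\min}\}$ are hops. By (5), $O(1)$ of them cover it. If $\lambda\le0$, then
$$f_K(\mu,\alpha)\ge\beta\alpha'^{\lambda}\ge f_K(\mu,\alpha')/N\ge\alpha'/(4N),$$
so one hop and $O(1)$ doublings suffice. ∎

A hop need not be guarded, because an instance that has been ruled out may have been ruled out by mistake. The next lemma bounds the cost of protecting against such mistakes.

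**Lemma 6.4.** *Suppose that the problem has few hops. Then every window $[T,T']$ with $T'\le e^T$ is covered by $O(1)$ guarded windows. In particular, $R_c(X)=O(\log^*X)$.*

*Proof.* After intersecting with a hop, it suffices to cover a window $[T_0,T_1]$ with $T_1\le\min\{f_K(\mu,T_0),e^{T_0}\}$. If $T_0$ is below an absolute constant, doublings suffice.

Otherwise, Lemma 5.1(c) takes us to $x_1T_0$, where $x_1=\ln(eT_0)$. Lemma 5.1(b) takes us from $x_iT_0$ to $\min\{T_1,x_{i+1}T_0\}$, where $x_{i+1}=x_ie^{x_i/2}$. We have $x_2\ge\sqrt{T_0}$, then $x_3\ge2T_0$, and then $x_4\ge e^{T_0}$. ∎

**Lemma 6.5.** *If some tie $z$ is blind, then $R_c(X)=\Omega(\log^*X)$ for every $c\ge4$.*

*Proof.* By Fact A.3(a), there is a constant $a$ such that the following hold for all large $L$ and $M$.

- For every $m$-set $S$, some $\nu\in\Theta$ has $4Lb(\nu)\|\nu-z\|_S^2\le1$ and $b(\nu)\le L^a$.
- Some $\mu\in\Theta$ has $4M\|\mu-z\|^2\le1$ and $b(\mu)\le M^a$.

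Take $M=X^{1/a}$ and the corresponding $\mu$. Since $\Delta(\mu)\le\|\mu-z\|$, we have $[1,M]\subseteq W(\mu)$.

Let $T$ be large, let $L=e^{2T}$, and suppose that $L^{a+1}\le M$. Given $S$, take the corresponding $\nu$ and put $U=Lb(\nu)\in[T,L^{a+1}]$. The triangle inequality gives $UD_S\le1$, and $D\le1$ always holds. So the left side of (2) is at least $e^{T-1}b(\nu)$. On the other hand, $B_c(\nu)\le c(1+2aT)^cb(\nu)$.

Hence, for all $T$ above a constant, $[T,e^{2(a+1)T}]$ is unguarded whenever it lies in $[1,M]$. There are $\Omega(\log^*M)$ such windows with disjoint interiors. ∎

**Lemma 6.6.** *If the problem has few hops and no tie is blind, then $R_c(X)=O(1)$.*

*Proof.* For $z\in Z$, let $H(z)$ be the least $H\ge1$ for which some $m$-set $S$ satisfies $Hb(\nu)\|\nu-z\|_S^2\ge1$ for all $\nu\in\Theta$. This function is finite and semialgebraic, but it may be unbounded.

*Step 1: a long window near each tie.* Fix $z$, its set $S$, and any $H\ge H(z)$. We claim that $S$ guards every window $[T,T']$ of $\mu$ with
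$$T\ge4e^{2H}\qquad\text{and}\qquad T'\le\frac1{4H\|\mu-z\|^2}. \tag{6}$$
If $b(\nu)\ge T'$, then (2) is trivial. Otherwise $\|\nu-z\|_S\ge(Hb(\nu))^{-1/2}\ge2\|\mu-z\|$. It follows that $D_S\ge1/(4Hb(\nu))$, and so $Ue^{-UD_S}\le4Hb(\nu)$.

If $b(\nu)\ge e^H$, this is at most $B_c(\nu)$. If $b(\nu)<e^H$, then $\Delta(\nu)>e^{-H/2}$, while $\Delta(\mu)\le T^{-1/2}\le\frac12e^{-H/2}$. Then $TD\ge e^H\ge H$, and the left side of (2) is at most $4He^{-H}b(\nu)\le4b(\nu)$. This proves the claim.

*Step 2: stratifying the ties.* Fact A.2(b) gives compact semialgebraic sets $Z=Z_0\supseteq\dots\supseteq Z_r=\emptyset$ such that $H(\cdot)$ is continuous on each $Z_i\setminus Z_{i+1}$. It is therefore bounded on the compact set $\{z\in Z_i:\operatorname{dist}(z,Z_{i+1})\ge1/y\}$, for each $y\ge1$. In the same way, $\Delta^{-2}$ is bounded on the points of $\bar\Theta$ at distance at least $1/y$ from $Z$. Fact A.3(a) now gives a constant $a$ with
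$$H(z)\le\Big(\frac2{\operatorname{dist}(z,Z_{i+1})}\Big)^{2a}\ \ (z\in Z_i\setminus Z_{i+1}),\qquad \Delta(\mu)^{-2}\le\Big(\frac2{\operatorname{dist}(\mu,Z)}\Big)^{2a}. \tag{7}$$

*Step 3: covering $W(\mu)$.* Put $T_i=\operatorname{dist}(\mu,Z_i)^{-2}$, so that $1=T_r\le\dots\le T_0\le\Delta(\mu)^{-2}$. Call a window $[T,T']$ *short* if $T'\le\exp(O(T^a))$. Boundedly many applications of Lemma 6.4 cover a short window by $O(1)$ guarded windows. By (7), $[T_0,\Delta(\mu)^{-2}]$ is short.

Now consider $[T_{i+1},T_i]$. If $T_i\le4T_{i+1}$, it is short. Otherwise, the point $z\in Z_i$ nearest to $\mu$ has $\operatorname{dist}(z,Z_{i+1})\ge\frac12T_{i+1}^{-1/2}$. By (7), we may take $H=(16T_{i+1})^a$ in (6). So the part of the window between $4e^{2H}$ and $T_i/(4H)$ is guarded. The part below $4e^{2H}$ and the part above $T_i/(4H)$ are both short. ∎

### 6.3 Putting Everything Together

Run with the budget $B_c$, the algorithm of Theorem 1(ii) is efficient and has pass function $O(R_c(X))$. Conversely, consider an efficient algorithm with budget $B_c$, and choose $c'$ with $B_{c'}\ge100Q^2B_c$. By Theorem 1(i) and $\mathsf P\ge1$, its pass function is $\Omega(R_{c'}(X))$.

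Cases 1 and 2 of Theorem 2 now follow from Lemmas 6.1 and 6.2. Case 3 follows from Lemmas 6.3, 6.4 and 6.5. Case 4 follows from Lemmas 6.3 and 6.6.

For decidability, quantifier elimination computes the degree bound in Lemma 5.2, and hence a valid set $\mathcal E$. By Lemmas 6.1, 6.3 and 6.4, if any exponent is slow, then some exponent in $\mathcal E$ is slow. The slowness of a given rational exponent and the existence of a blind tie are first-order sentences over the reals. They are decidable by Fact A.1. ∎

## 7 Applications

### 7.1 Polyhedral Problems: Proof of Corollary 3.2

By Fourier–Motzkin elimination, $\Delta$ is a continuous piecewise linear function on the compact polyhedron $\bar\Theta$. Triangulate $\bar\Theta$ so that $\Delta$ is affine on each simplex. Then $Z$ is a union of simplices.

By Fact A.4, $S$ pins $z$ if and only if $\Delta(\nu)=O(\|\nu-z\|_S)$ on $\bar\Theta$. So a tie is blind exactly when no $m$-set pins it. By Theorem 2, it remains to prove the following two statements.

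**If some tie $z$ is not locally pinned, then $1$ is slow.** Every point of $\bar\Theta$ close to $z$ shares a simplex with $z$. So there are $a,r\in(0,1]$ such that each $m$-set $S$ has a unit vector $v$, vanishing on $S$, with $z+tv\in\bar\Theta$ and $\Delta(z+tv)\ge at$ for $t\in[0,r]$.

Given $K$ and $M$, take $\mu\in\Theta$ close enough to $z$. For $T\in[r^{-2},Mr^{-2}]$, any $\nu\in\Theta$ close enough to $z+v/(2\sqrt T)$ is a $(T,K,S)$-decoy with $\Delta(\nu)^{-2}\le16T/a^2$. This gives a stretch with $\Lambda=16/a^2$.

**If every tie is locally pinned, then no exponent is slow.** By Lemmas 6.1 and 6.4, it suffices to show that the problem has few hops. Let $C\ge1$ bound the constants from the finitely many uses of Fact A.4 below.

Let $F\subseteq Z$ be a simplex, and let the $m$-set $S_F$ locally pin its barycenter $z_F$. By Fact A.4, $\Delta\le C\|\cdot-z_F\|_{S_F}$ near $z_F$. Take $z\in F$, and take $\nu$ in a simplex that contains $F$. For small $t>0$, the point $z_F+t(\nu-z)$ lies in that simplex and has gap $t\Delta(\nu)$. Therefore
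$$\Delta(\nu)\le C\|\nu-z\|_{S_F}. \tag{8}$$

Fix $\mu$. Sort its distances to the simplices, together with the number $1$. Let $\eta<\eta'$ be consecutive values with $\eta\ge\operatorname{dist}(\mu,Z)$. Fact A.4 gives $\operatorname{dist}(\mu,Z)\le C\Delta(\mu)$, so it suffices to cover each window $[\eta'^{-2},\eta^{-2}]$ by $O(1)$ hops. We may assume that it is not a doubling.

Let $F$ be the intersection of all simplices within distance $\eta$ of $\mu$. One of them lies in $Z$, so $F\subseteq Z$. Compare the distance to $F$ with the largest distance to these simplices: Fact A.4 gives $\operatorname{dist}(\mu,F)\le C\eta$. If $F$ is empty, then $\eta\ge1/C$ and doublings suffice.

Otherwise, pick $z\in F$ with $\|\mu-z\|\le C\eta$, and put $K=4C^2$. A $(2\eta'^{-2},K,S_F)$-decoy $\nu$ is at distance less than $\eta'$ from $\mu$, so it lies in a simplex that contains $F$. By (8),
$$\Delta(\nu)\le C\|\nu-\mu\|_{S_F}+C^2\eta\le\tfrac12\Delta(\nu)+C^2\eta .$$
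Hence $f_K(\mu,2\eta'^{-2})\ge(2C^2\eta)^{-2}$, and one hop and $O(1)$ doublings cover the window. ∎

### 7.2 All Four Rates Occur

We verify the table for $n\ge2$. The case $m=n$ needs only one pass, so let $m<n$. In the identification problems, $\Theta$ is the cube without the ties described below. The *center* is the point $(\frac12,\dots,\frac12)$.

**Thresholding.** A tie has $z_i=\frac12$ for some $i$, and $\{i\}$ pins it.

**Ranking.** A tie has $z_i=z_j$ for some $i\ne j$, and $\{i,j\}$ pins it. No single arm locally pins the center.

For $m=2$ we can say more. If $S$ is the closest pair of $\mu$, then $\Delta(\nu)\le\Delta(\mu)+\|\nu-\mu\|_S$. So $U\Delta(\nu)^2\le2e^{UD_S}$ for $U\in W(\mu)$, and $R_B=1$ for $B=4\Delta^{-2}$. Theorem 1(ii) gives $O(\log n)$ expected passes, with an absolute constant.

**The first arm above $1/2$.** At a tie, the first arm with mean at least $\frac12$ has mean exactly $\frac12$. This arm pins the tie locally. The tie $(\frac38,\dots,\frac38,\frac12)$ is broken by raising any one arm to $\frac34$, so no $m$-set pins it.

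**Top-$k$ with $k\le n/2$.** At a tie, the $k$-th and $(k+1)$-st largest means have a common value $v$. If $m\le n-k$, slightly raising $k$ arms outside $S$ breaks the tie at the center. So the center is not locally pinned.

If $m>n-k$, let $S$ contain as many arms of value $v$ as possible. Either $S$ contains all of them, or it consists of at least $n-k+1$ of them. In both cases, after a small change outside $S$, at most $k-1$ arms lie above $v$ and at most $n-k-1$ lie below it. So every tie is locally pinned.

Finally, take $k-1$ means equal to $\frac58$, two equal to $\frac12$, and the rest equal to $\frac38$. This tie is broken by lowering any one high arm to $\frac14$, or by raising any one other arm to $\frac34$. So no $m$-set pins it.

**Estimating a reciprocal.** Let $s(\mu)=\sum_i(\mu_i-\frac12)$ and $\Theta=\{s>0\}$. An answer is correct if it is within $1$ of $1/s(\mu)$. A change of size $r$ in the means can move $s$ by $\Theta(r)$, so $\Delta=\Theta(s^2)$.

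For $\mu$ close to the center, raising an arm outside $S$ by $1/(8\sqrt T)$ gives a decoy with $b(\nu)=O(T^2)$. So $2$ is slow.

Every decoy has $s(\nu)\le s(\mu)+n/\sqrt T$, and therefore $f_K(\mu,T)=\Omega(\min\{T^2,\Delta(\mu)^{-2}\})$. So $f_K(\mu,T)\le\Lambda T$ can hold only within a factor $O(\Lambda)$ of an endpoint of $W(\mu)$. Hence $1$ is not slow, and the rate is $\log\log$.

### 7.3 Many Arms

For the best arm, averaging over decoys removes the dependence on $n$ from Section 4.1. With $\phi(x)=x\,\mathrm{polylog}\,x$, the next proposition recovers the bound of [AW24]. With $\phi(x)=x^\lambda$ and $\lambda>1$, it gives a $\log\log$ lower bound uniformly in $n$.

**Proposition 7.1.** *Let $m\le n/8$ and $\delta\le1/2000$, and let $\phi(x)\ge x$ be nondecreasing. Put $x_0=256$ and $x_{j+1}=3\cdot10^5\phi(x_j)$. Suppose that a $\delta$-correct best-arm algorithm has $\mathbb E_\nu[\tau]\le n\phi(\Delta(\nu)^{-2})$ for all $\nu$. If $x_k\le\Delta^{-2}$, then $\mathbb E_\mu[\mathsf P]\ge k/16$ for $\mu=(\frac12+2\Delta,\frac12,\dots,\frac12)$.*

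*Proof.* Let $\epsilon=1/384$ and $x\in[256,\Delta^{-2}]$. For $i\ne1$, obtain $\nu^i$ from $\mu$ by raising arm $i$ to $\frac12+4/\sqrt x$. Then $\Delta(\nu^i)^{-2}\le x$.

Let $E$ be an event determined by the first $t$ pulls, on which at least $n/4$ arms $i\ne1$ each receive at most $4\epsilon x$ of those pulls. Averaging over $i$ and applying Lemma 2.1 gives an $i$ with $\Pr_{\nu^i}(E)\ge\Pr_\mu(E)^2/(16e)$.

First take $x=\Delta^{-2}$, and let $E$ be the event of answering $1$ within $\epsilon nx$ pulls. Then $\Pr_\mu(E)\le\sqrt{16e\delta}$, so $\Pr_\mu(\tau>\epsilon n\Delta^{-2})\ge\frac34$.

Next take $x=x_j$ with $j<k$. Let $E$ be the event that $\tau>\epsilon nx_{j+1}$ and the pulls numbered in $(\epsilon nx_j,\epsilon nx_{j+1}]$ involve at most $n/4$ arms. Markov's inequality gives $\Pr_{\nu^i}(E)\le384/(3\cdot10^5)$, so $\Pr_\mu(E)\le\frac14$.

Each of these $k$ ranges of pulls therefore involves more than $n/4$ arms with probability at least $\frac12$. This requires at least $n/8$ arrivals. ∎

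## A Standard Technical Tools

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. See [BCR98] for Facts A.1, A.2 and A.3(a).

**Fact A.1** (Tarski–Seidenberg). *Every set defined by a first-order formula over the ordered field of real numbers is semialgebraic. For formulas with rational coefficients, a quantifier-free description is computable, and sentences are decidable.*

In particular, closures, and finite suprema and infima over semialgebraic families, are semialgebraic.

**Fact A.2.** *(a) The members of a semialgebraic family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.*

*(b) A semialgebraic function on a nonempty compact semialgebraic set is continuous outside a compact semialgebraic subset of smaller dimension.*

**Fact A.3** (Polynomial growth). *(a) If $w$ is a real semialgebraic function of one variable, defined for large $y$, then $w(y)<y^a$ for some integer $a$ and all large $y$. If $w$ is nondecreasing on $[1,\infty)$, then $w(y)\le(2y)^a$ for some $a$ and all $y\ge1$.*

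*(b) If $w(K,M)$ is a real semialgebraic function, defined for large $K$ and $M$, then for some $a$ we have $w(K,M)<M^a$ whenever $K\ge a$ and $M\ge K^a$.*

*Proof of (b).* As in Lemma 5.2, a polynomial $\sum_{i\le d}p_i(K,M)y^i$ with $p_d\ne0$ vanishes on the graph of $w$. View $p_d$ as a polynomial in $M$. Its leading coefficient is bounded away from zero for large $K$, and its other coefficients are $K^{O(1)}$. So $|p_d|$ is bounded away from zero when $K$ is large and $M$ exceeds a suitable power of $K$. In that region every $|p_i|$ is at most $M^{O(1)}$. Cauchy's bound on the roots of a polynomial finishes the proof. ∎

**Fact A.4** (A form of Hoffman's error bound). *Let $u,v\ge0$ be continuous piecewise linear functions on a compact polyhedron. If $u$ vanishes wherever $v$ does, then $u\le Cv$ for a constant $C$.*

*Proof.* Triangulate so that both functions are affine on each simplex, and compare them at the finitely many vertices. ∎

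## B Missing Proofs in Section 2.2

For $p,q\in[\frac14,\frac34]$, the likelihood ratio of $\mathrm{Bern}(p)$ to $\mathrm{Bern}(q)$ has second moment
$$1+\frac{(p-q)^2}{q(1-q)}\le e^{6(p-q)^2}$$
under $\mathrm{Bern}(q)$. By Jensen's inequality, the KL divergence is at most $6(p-q)^2$.

**Proof of Lemma 2.1.** Let $L_t$ be the likelihood ratio of $\mu$ to $\nu$ after $\min(t,\tau)$ pulls, and let $V_t$ be the sum in the statement. Then $L_t^2e^{-6V_t}$ is a supermartingale under $\nu$. By the Cauchy–Schwarz inequality,
$$\Pr_\mu(E)^2=\mathbb E_\nu[L_t\mathbf 1_E]^2\le\mathbb E_\nu[L_t^2e^{-6V_t}]\cdot\mathbb E_\nu[e^{6V_t}\mathbf 1_E]\le e^{6x}\Pr_\nu(E).$$
∎

**Proof of Lemma 2.2.** Put $\Delta=\Delta(\mu)$ and $t=\Delta^{-2}/(200h^2)$. The instances within distance $2\Delta$ of $\mu$ are incompatible, so some set of at most $h$ of them is incompatible.

Let $\nu$ be a member of this set. The KL divergence between the first $\lfloor t\rfloor$ pulls under $\mu$ and under $\nu$ is at most $24t\Delta^2$. By Pinsker's inequality, their total variation distance is at most $1/(4h)$. So under $\mu$, the probability of stopping within $t$ pulls with an answer that is wrong for $\nu$ is at most $\delta+1/(4h)\le1/(2h)$.

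Every answer is wrong for some member of the set. A union bound gives $\Pr_\mu(\tau\le t)\le\frac12$. ∎
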